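# A Union-Closure Regret Bound for Combinatorial Bandits with Untrusted Expert Rankings

Claude

*Autonomous unpublished manuscript*

## Abstract

In a two-stage recommender system, $N$ experts submit ranked lists and an aggregator fills a page of $K$ slots with a prefix of each list. The existing bandit model assumes that the lists are disjoint and correctly sorted. We remove both assumptions through a general theorem on stochastic combinatorial semi-bandits with additive, independent rewards in $[0,1]$. If actions contain at most $K$ items and the family of *unions* of actions has VC dimension $s$, then an algorithm that solves one linear optimization problem per round has regret $O(\sqrt{sKT}\log^2(2sK)+sK\log(2K))$. Thus $s$ replaces the number of items $d$ in the classical rate $\sqrt{dKT}$. For every rule for composing pages with $2\le s\le T$, the bound is tight up to logarithms on the worst-case catalog of items. The proof adapts Gilmer's entropy argument for union-closed families. Prefixes of $N$ arbitrary rankings have $s\le N$. For $N\ge2$ disjoint, possibly mis-sorted lists and long horizons, we show that the minimax regret against the best choice of prefixes has exact order $\sqrt{NKT\log(2\min\{N,K\})}$. We also bound the number of samples needed to identify a near-optimal page.

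## 1 INTRODUCTION

Combinatorial bandits model decisions in which an agent repeatedly selects a set of items and observes a reward for each of them [Gai et al., 2012]. With $d$ items, sets of size at most $K$ and $T$ rounds, the standard regret guarantee is of order $\sqrt{dKT}$, up to a logarithm [Kveton et al., 2015]. In applications $d$ is large, and one hopes that the structure of the feasible sets can replace it by something smaller.

Two-stage recommendation is a case in point. Each of $N$ experts ranks some items, and an aggregator decides how far down each list to go when filling a page. Chowdhury et al. [2023] formulated this as a combinatorial bandit problem (`Comb-MAB`) and as an identification problem (`K-BAI`), and asked how much the rankings help. They assume that no item appears in two lists and that every list is sorted by true mean reward. Their regret bound is a sum over up to $NK$ items, with gap-free form $K\sqrt{NT\log T}$.

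Real experts make mistakes, and they nominate the same items. It therefore matters whether the benefit of a ranking comes from its being *right*, or merely from the way it organizes the feasible pages.

We show that, for independent rewards and worst-case regret against the best feasible page, organization accounts for nearly all of it. The relevant property is that unions of prefixes are again prefixes. More generally, the regret on any action set is controlled by the family of unions of its actions.

### 1.1 OUR CONTRIBUTIONS

Rewards are additive, bounded and independent across items. We call the VC dimension $s$ of the union closure of the action set its *breadth*.

**Regret Minimization:** *Phased Gaussian Sampling* has regret $\tilde O(\sqrt{sKT}+sK)$ on every action set, with no logarithm of $T$ (Theorem 3.1). It needs no knowledge of $s$ or $T$. For $N$ rankings, which may be wrong, overlapping and subject to arbitrary side constraints, this gives $\tilde O(\sqrt{NKT}+NK)$. The leading term improves the best explicit bound we know by a factor $\sqrt{\min\{N,K\}}$, up to logarithms.

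**The Exact Rate for Disjoint Lists:** In the model of Chowdhury et al. [2023] without sortedness, the minimax regret is $\Theta(\sqrt{NKT\log(2\min\{N,K\})})$ for $N\ge 2$ and $T\ge NK(K+\log N)^2$ (Theorems 4.1 and 6.3). Sorted lists already force regret $\Omega(\sqrt{NKT})$. At these horizons, correctness of the rankings is therefore worth at most the square root of a logarithm.

**Identification:** An $\varepsilon$-optimal action can be found with probability $1-\delta$ from $O(sK^2\varepsilon^{-2}(\log^3(2sK)+\log(1/\delta)))$ single-item pulls (Theorem 5.1).

**A Characterization:** For any rule for composing pages with $s\ge2$, breadth determines the minimax regret on the worst-case catalog up to logarithms. This regret is sublinear in $T$ if and only if the breadth is finite (Theorem 6.2).

### 1.2 RELATED WORK

The rate $\sqrt{dKT}$ holds for dependent and even adversarial rewards [Audibert et al., 2014]. Independence improves gap-dependent bounds [Combes et al., 2015, Degenne and Perchet, 2016, Zhang and Combes, 2024]. By itself it does not improve the minimax rate, since $K$ separate bandits with $d/K\ge 2$ arms each force regret of order $\sqrt{dKT}$.

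The closest result is due to Wagenmaker et al. [2021]. Their regret bound has leading term $\tilde O(\sqrt{(\bar\gamma+d)T})$, where $\bar\gamma$ is a squared Gaussian width under an optimal design. For an action set $\mathcal A$, they show $\bar\gamma=O(d\min\{\log|\mathcal A|,K\log d\})$. For $N$ lists this yields $\tilde O(\sqrt{NKT\min\{N,K\}})$. It charges the number of items and the entropy of the action set multiplicatively, which is the loss we remove.

Our key lemma adapts the entropy argument of Gilmer [2022] for the union-closed sets conjecture. That argument was sharpened by Sawin [2022], among others, and extended to unions of several sets by Yuster [2023]. Breadth is a classical notion in lattice theory and a relative of the star number in active learning [Hanneke and Yang, 2015].

The other tools also have precedents. Our first algorithm is a variant of Gaussian Thompson sampling. Gopalan [2026] obtains optimal regret for linear bandits with related one-call samplers and a Gaussian comparison. We use the selection-bias inequality of Russo and Zou [2016]. Our second algorithm combines square-root regularization [Audibert et al., 2014], reward predictions [Rakhlin and Sridharan, 2013], and chaining under one-sided feedback in the spirit of Cesa-Bianchi et al. [2017].

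## 2 PROBLEM SETUP

There is a set $E$ of $d\ge1$ items and a known family $\mathcal A$ of subsets of $E$, called actions. Each action has at most $K$ items, and each item lies in some action. We identify sets with their indicator vectors. Item $e$ has an unknown reward distribution on $[0,1]$ with mean $\mu_e$. Rewards are independent across items and rounds.

Let $a^*$ maximize $\langle\mu,a\rangle$ over $\mathcal A$, and let $\Delta(a)=\langle\mu,a^*-a\rangle\in[0,K]$. Operations on vectors are coordinatewise, logarithms and entropies are natural unless marked, and $c,C>0$ denote universal constants.

**Regret minimization.** In round $t$ the agent plays $a_t\in\mathcal A$ and sees the reward of each item in $a_t$. The regret is $R_T=\mathbb E\sum_{t\le T}\Delta(a_t)$. We write $R_T^*(\mathcal A)$ for its minimax value.

**Identification.** The agent pulls at most $T$ single items, one at a time, and outputs $\hat a\in\mathcal A$. For a tolerance $\varepsilon$, the probability of error is $\delta_T=\mathbb P[\Delta(\hat a)>\varepsilon]$.

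**Expert rankings.** We say that $\mathcal A$ is *generated by $N$ rankings* if there are $N$ lists such that every action is a union of prefixes, one possibly empty prefix per list. The action set of Chowdhury et al. [2023] has $N$ disjoint lists of length $K$ and allows all prefix lengths, or allocations, in
$$\mathcal Z=\Big\{z\in\{0,\dots,K\}^N:\ \textstyle\sum_i z_i=K\Big\}.$$
We assume no relation between the lists and $\mu$. If disjoint lists happen to be sorted, the best allocation in $\mathcal Z$ selects the $K$ best items.

**Definition 2.1** (Breadth)**.** The *breadth* $s$ of a family of sets is the largest number of members each of which has a private element, that is, one lying in none of the other chosen members.

Let $\mathcal U$ be the family of all unions of actions, including $\varnothing$. Write $s$ for the breadth of $\mathcal A$, and set
$$L=\log|\mathcal U|,\qquad \Lambda=\log(6sK).$$

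**Lemma 2.2.** *(i) Every inclusion-minimal cover of $E$ by actions has at most $s$ members, so $s\le d\le sK$. (ii) The VC dimension of $\mathcal U$ is $s$, and $s\log2\le L\le s\log(3K)$. (iii) If $\mathcal A$ is generated by $N$ rankings, then $s\le N$.*

*Proof.* (i) Each member of a minimal cover has a private item.

(ii) Private items are shattered by the unions of their actions. Conversely, if $\mathcal U$ shatters a set, then each singleton is the trace on that set of a union, and hence of an action. The Sauer–Shelah lemma gives $2^s\le|\mathcal U|\le(3d/s)^s$.

(iii) Assign to each of the $s$ actions a list through which it contains its private item. If two actions were assigned the same list, the longer of their two prefixes would contain both private items. ∎

**Remark 2.3.** Small breadth also occurs without rankings. Any family of edge cuts of an $n$-vertex multigraph has $s\le n-1$, because cuts with private edges are linearly independent over $\mathbb F_2$.

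## 3 COMB-MAB: REGRET MINIMIZATION

This section treats an arbitrary action set. We give the algorithm, state its regret bound, and then prove it.

### 3.1 ALGORITHM

The algorithm maximizes estimated rewards plus Gaussian noise. Within a phase it updates the noise variances but keeps the estimates fixed. Its choices in a phase are thus independent of the rewards collected in that phase.

**Algorithm 1: Phased Gaussian Sampling**

**Initialize:** Fix an inclusion-minimal cover of $E$ by $\kappa$ actions. Set $\hat\mu=0$.

**For** each phase $r=1,2,\dots$:

1. Play each action of the cover once. Record one reward per item, and set $x(e)=1$ for all $e$.
2. For $n_r=\kappa2^{r-1}$ rounds, draw a fresh $g\sim\mathcal N(0,I_d)$ and play
$$a\in\operatorname*{argmax}_{b\in\mathcal A}\ \langle\hat\mu+12g/\sqrt x,\ b\rangle .$$
Record the observed rewards and set $x\leftarrow x+a$.
3. Replace each $\hat\mu_e$ by the average of the $x(e)$ rewards recorded for $e$ in this phase.

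The cover is found by $d$ linear maximizations followed by pruning. After that, each round needs at most one maximization. For $\mathcal Z$ this is the $O(NK^2)$ dynamic program of Chowdhury et al. [2023], which works for weights of either sign. For other action sets we treat maximization as an oracle.

### 3.2 CUMULATIVE REGRET

**Theorem 3.1** (Union-closure bound)**.** *For every action set, all independent rewards in $[0,1]$ and every $T$, Algorithm 1 satisfies*
$$R_T\le C\Lambda^{3/2}\sqrt{KT\log|\mathcal U|}+4sK\log_2(2K)\le C\Lambda^2\sqrt{sKT}+4sK\log_2(2K).$$
*If $\mathcal A$ is generated by $N$ rankings, the last bound holds with $s$ replaced by $N$.*

**Comparison with prior work.** If all rewards were revealed in every round, following the empirical leader would give regret $O(K+\sqrt{KT\log|\mathcal A|})$. Up to logarithms and the start-up term, semi-bandit feedback therefore costs no more than replacing $\mathcal A$ by its union closure. Since $d/K\le s\le d$, the leading term recovers the rate of Kveton et al. [2015] up to logarithms, and can improve it by a factor $\sqrt K$. For expert rankings, it matches the rate of an $N$-armed bandit whose rewards have variance of order $K$.

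#### 3.2.1 Proof

Rarely played items have noisy estimates, and maximizing over many actions can exploit that noise. The key fact is that an action can make only a few choices among rare items. Otherwise, the union of independent copies of the action would have more entropy than $\mathcal U$ allows.

**Lemma 3.2** (Rare items carry little entropy)**.** *Let $X$ be a random action, $S\subseteq E$ and $p\in(0,1]$. If $\mathbb P[e\in X]\le p$ for all $e\in S$, then*
$$H(X\cap S)\le 8pL\log(3K/p).$$

*Proof.* Order $S$, let $S_{<e}$ be the set of items preceding $e$, and put $P_e=\mathbb P[e\in X\mid X\cap S_{<e}]$. With $h$ the binary entropy, the chain rule gives $H(X\cap S)=\sum_{e\in S}\mathbb E\,h(P_e)$.

Take $n=\lceil1/(4p)\rceil$ independent copies $X^1,\dots,X^n$, with corresponding variables $P_e^k$, and let $U\in\mathcal U$ be their union. Given all the sets $X^k\cap S_{<e}$, item $e$ lies in $U$ with probability $y_e=1-\prod_k(1-P_e^k)$. These sets determine $U\cap S_{<e}$, and conditioning reduces entropy. Hence
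$$L\ge H(U\cap S)\ge\sum_{e\in S}\mathbb E\,h(y_e).$$
We have $h(y)\ge2y(1-y)$, and $y_e$ is at least the conditional probability that exactly one copy contains $e$. Therefore
$$h(y_e)\ge2\sum_{k}P_e^k(1-P_e^k)\prod_{j\ne k}(1-P_e^j)^2 .$$
By independence and Jensen's inequality, the product has expectation at least $1-2(n-1)p\ge\frac12$. It is also independent of $P_e^k$. Consequently
$$\sum_{e\in S}\mathbb E[P_e(1-P_e)]\le L/n\le4pL. \tag{1}$$

For $u\in[0,1]$ and $\eta\in(0,1]$ we have $h(u)\le u\log(1/u)+u\le u\log(1/\eta)+\eta$. Apply this with $u=\min\{P_e,1-P_e\}\le2P_e(1-P_e)$ and $\eta=p/K$. By (1),
$$H(X\cap S)\le8pL\log(K/p)+pd/K .$$
Finally, $d/K\le s\le2L$ by Lemma 2.2. ∎

**Lemma 3.3.** *For every random action $X$ there is a partition $E_0,\dots,E_m$ of $E$ with*
$$\sum_{l}\sqrt{2|E_l|\,H(X\cap E_l)}\le W:=10\Lambda\sqrt{KL}.$$

*Proof.* Let $q_e=\mathbb P[e\in X]$ and $m=\lceil\log_2s\rceil$. Put $E_l=\{e:2^{-l-1}<q_e\le2^{-l}\}$ for $l<m$, and $E_m=\{e:q_e\le2^{-m}\}$. Since $2^l\le2s$, Lemma 3.2 gives $H(X\cap E_l)\le8\cdot2^{-l}L\Lambda$. Moreover,
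$$\sum_l2^{-l}|E_l|\le2\sum_eq_e+d/s\le3K,$$
and $m+1\le2\Lambda$. Cauchy–Schwarz bounds the sum in the lemma by $\sqrt{96KL}\,\Lambda$. ∎

To turn entropy into a bound on noise, we use the following inequality [Russo and Zou, 2016]. If a random set $X$ is coupled arbitrarily with a standard Gaussian vector $g$, and $\sigma$ is deterministic, then
$$\mathbb E\sum_{e\in X}\sigma_eg_e\le\Big(2H(X)\,\mathbb E\sum_{e\in X}\sigma_e^2\Big)^{1/2}. \tag{2}$$
To verify it, fix a value $b$ of $X$ with probability $\pi_b>0$. Let $Z_b=\sum_{e\in b}\sigma_eg_e$, with variance $v_b$. Jensen's inequality gives $\exp(\theta\,\mathbb E[Z_b\mid X=b])\le\exp(\theta^2v_b/2)/\pi_b$ for all $\theta>0$. Thus $\mathbb E[Z_b\mid X=b]\le\sqrt{2v_b\log(1/\pi_b)}$. Averaging over $b$ and applying Cauchy–Schwarz proves (2).

Now consider step 2 of one phase, with rounds $t=1,\dots,n$. Let $g_t$ and $x_t$ be the noise and counts used to choose $a_t$, and let $\mathcal F_t$ be the history before $g_t$ is drawn.

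**Lemma 3.4** (Total perturbation)**.** *With $G=4W\sqrt\Lambda$,*
$$\mathbb E\sum_{t\le n}\langle g_t/\sqrt{x_t},a_t\rangle\le G\sqrt n .$$

*Proof.* On successive plays of item $e$, the count $x_t(e)$ takes the values $1,2,\dots$, all at most $n$. We split the sum at the count $n_0=n/d^4$.

*Small counts.* For a fixed item, Hölder's inequality over rounds and outcomes gives
$$\mathbb E\sum_t\frac{g_t(e)\,\mathbb 1\{e\in a_t,\ x_t(e)\le n_0\}}{\sqrt{x_t(e)}}\le(3n)^{1/4}\Big(\sum_{1\le k\le n_0}k^{-2/3}\Big)^{3/4}\le3(nn_0)^{1/4}.$$
Summing over the $d$ items gives at most $3\sqrt n$.

*Large counts.* Put $\sigma_t(e)=\mathbb 1\{x_t(e)>n_0\}/\sqrt{x_t(e)}$, and define
$$\Gamma_t(e)=\mathbb E[\sigma_t(e)g_t(e)\mathbb 1\{e\in a_t\}\mid\mathcal F_t],\qquad Y_t(e)=\sigma_t(e)^2\mathbb 1\{e\in a_t\},$$
$$V_e=\sum_t\mathbb E[Y_t(e)\mid\mathcal F_t].$$
Let $\rho_t$ be the conditional law of $a_t$ given $\mathcal F_t$, and let $\bar\rho=\frac1n\sum_t\rho_t$. Write $H_S(\rho)$ for the entropy of $X\cap S$ when $X\sim\rho$.

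Apply (2) conditionally to $a_t\cap S$, then use Cauchy–Schwarz over $t$ and concavity of entropy. This yields
$$\sum_t\sum_{e\in S}\Gamma_t(e)\le\Big(2\sum_tH_S(\rho_t)\sum_{e\in S}V_e\Big)^{1/2}\le\Big(2n\,H_S(\bar\rho)\,|S|\max_eV_e\Big)^{1/2}.$$
Almost surely, this holds for all of the finitely many sets $S$ at once. We may therefore use the partition that Lemma 3.3 assigns to $\bar\rho$, even though it depends on the whole trajectory. We obtain
$$\sum_{t,e}\Gamma_t(e)\le W\sqrt{n\max_eV_e}. \tag{3}$$

It remains to bound $V_e$. Since $\exp(-y)\le1-y/2$ on $[0,1]$,
$$\mathbb E[\exp(-Y_t(e))\mid\mathcal F_t]\le\exp\big(-\tfrac12\mathbb E[Y_t(e)\mid\mathcal F_t]\big).$$
Iterating gives $\mathbb E\exp(V_e/2-\sum_tY_t(e))\le1$. Also $\sum_tY_t(e)\le\sum_{n_0<k\le n}1/k\le1+4\log d$. Hence $\mathbb E\exp(V_e/2)\le3d^4$, and
$$\mathbb E\max_eV_e\le2\log(3d^5)\le10\Lambda .$$
By (3), the two parts total at most $3\sqrt n+W\sqrt{10\Lambda n}\le G\sqrt n$. ∎

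We next compare estimation error with Gaussian noise. If each $\hat\mu_e$ averages a deterministic number $x(e)$ of independent rewards, then for every convex $f$,
$$\mathbb Ef(\hat\mu-\mu)\le\mathbb Ef\big(\tfrac32g/\sqrt x\big). \tag{4}$$
Indeed, a centered variable in $[-1,1]$ is dominated in convex order by a random sign. For a scalar Gaussian $g$, we have $\operatorname{sign}g=\mathbb E[\sqrt{\pi/2}\,g\mid\operatorname{sign}g]$, so the sign is dominated by $\frac32g$. Replacing the independent rewards one at a time proves (4).

*Proof of Theorem 3.1.* Define
$$D(v)=\max_a\big\{|\langle v-\mu,a-a^*\rangle|-\tfrac17\Delta(a)\big\},\qquad \Psi(x)=\mathbb E\max_a\big\{12\langle g/\sqrt x,a\rangle-\tfrac87\Delta(a)\big\}.$$
Taking $a=a^*$ shows that both are nonnegative. By Jensen's inequality, $\Psi$ is nonincreasing in each coordinate.

Let $\hat\mu_r$ be the estimate used in phase $r$, and put $D_r=D(\hat\mu_r)$ and $u_r=n_r\mathbb ED_r$. Every action satisfies
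$$-\tfrac87\Delta(a)-D_r\le\langle\hat\mu_r,a-a^*\rangle\le-\tfrac67\Delta(a)+D_r .$$
The definition of $a_t$ thus implies
$$\tfrac67\Delta(a_t)+\max_a\big\{12\langle g_t/\sqrt{x_t},a\rangle-\tfrac87\Delta(a)\big\}\le12\langle g_t/\sqrt{x_t},a_t\rangle+2D_r .$$
Let $\bar x$ be the final count vector of the phase. Take expectations, sum over $t$, and use $\Psi(x_t)\ge\Psi(\bar x)$ and Lemma 3.4:
$$\tfrac67\,\mathbb E\sum_{t\le n_r}\Delta(a_t)+n_r\mathbb E\Psi(\bar x)\le12G\sqrt{n_r}+2u_r. \tag{5}$$

The vector $\bar x$ is independent of the rewards of phase $r$, so (4) applies conditionally on it. Bound $D_{r+1}$ by the sum of the two nonnegative maxima obtained from the two signs of the absolute value. By (4) and symmetry of $g$, each has conditional expectation at most $\Psi(\bar x)/8$. Since $n_{r+1}=2n_r$, inequality (5) gives
$$u_{r+1}\le\tfrac12n_r\mathbb E\Psi(\bar x)\le u_r+6G\sqrt{n_r}.$$
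As $u_1\le\kappa K$, we get $u_r\le\kappa K+15G\sqrt{n_r}$. By (5), phase $r$ has regret at most $49G\sqrt{n_r}+4\kappa K$, including step 1.

If $T\le\kappa$, then $R_T\le sK$. Otherwise every phase begun by time $T$ has $n_r\le T$. Then $\sum_r\sqrt{n_r}\le4\sqrt T$, and the number of phases is at most
$$1+\log_2(T/\kappa)\le\log_2(2K)+2\sqrt{T/(\kappa K)}.$$
Charging the last phase in full, we conclude that
$$R_T\le196G\sqrt T+8\sqrt{\kappa KT}+4\kappa K\log_2(2K).$$
Both bounds follow from $\kappa\le s\le2L$ and $L\le s\Lambda$. ∎

## 4 DISJOINT LISTS: THE EXACT MINIMAX RATE

For disjoint lists we can find the correct logarithmic factor. In this section $\mathcal A$ is any set of allocations $z$ with $\sum_iz_i\le K$, and the horizon $T$ is known.

### 4.1 ALGORITHM

For $1\le j\le K$, let $b_j$ be the largest power of two dividing $j$. *Block* $(i,j)$ consists of positions $j-b_j+1,\dots,j$ of list $i$. An allocation $z$ *uses* this block if $j\le z_i<j+b_j$, and *observes* it if $z_i\ge j$. By the binary expansion of $z_i$, the blocks used by $z$ partition its items.

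Keep only the blocks used by some action. Let $\phi(z)$ be the indicator vector of the blocks used by $z$, and let $\mathcal P$ be the convex hull of $\phi(\mathcal A)$. The mean reward of $z$ is $\langle\theta,\phi(z)\rangle$, where $\theta_{ij}$ is the sum of the means in block $(i,j)$. Define
$$\Phi(p)=\sum_{i,j}w_j\sqrt{p_{ij}},\qquad w_j=b_j^{3/4}j^{-1/4}.$$
Let $z^{(i)}$ be an action that goes deepest into list $i$. We assume $T\ge64NK$, since otherwise every algorithm has regret at most $64NK^2$.

**Algorithm 2: Dyadic Prefix Regularization**

**Initialize:** Play each $z^{(i)}$ for $\lceil\log(2NK)\rceil$ rounds. Let $m_{ij}$ be the average total reward of block $(i,j)$ over the plays of $z^{(i)}$. Set $\gamma=32NK/T$.

**For** each subsequent round $t=1,2,\dots$:

1. Compute $p_t\in\operatorname{argmax}_{p\in\mathcal P}\ \langle tm+\sum_{u<t}\zeta_u,\,p\rangle+\sqrt T\,\Phi(p)$. Choose a law $\rho_t$ on $\mathcal A$ with $\mathbb E_{\rho_t}\phi=p_t$.
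2. With probability $\gamma$, let $z_t$ be a uniformly chosen $z^{(i)}$. Otherwise draw $z_t\sim\rho_t$. Let $o_{t,ij}$ be the resulting probability that $z_{t,i}\ge j$.
3. Play $z_t$. With $r_{t,ij}$ the total reward of block $(i,j)$, set
$$\zeta_{t,ij}=(r_{t,ij}-m_{ij})\,\mathbb 1\{z_{t,i}\ge j\}/o_{t,ij}.$$

### 4.2 CUMULATIVE REGRET

**Theorem 4.1** (Disjoint lists)**.** *For $N$ disjoint lists in arbitrary order, with independent rewards in $[0,1]$, Algorithm 2 satisfies*
$$R_T\le C\sqrt{NKT\log(2\min\{N,K\})}+CNK(K+\log N).$$

**Comparison with prior work.** Square-root regularization on individual items gives $O(K\sqrt{NT})$ [Audibert et al., 2014]. We gain in two ways. A centered block of $b$ independent rewards has variance $O(b)$ rather than $O(b^2)$, and a block can be observed without being used. Theorem 6.3 shows that the leading term is optimal on $\mathcal Z$.

#### 4.2.1 Proof

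Write $B=\sqrt{NK\log(2\min\{N,K\})}$.

**Lemma 4.2.** *Let $z$ be a random action and $p=\mathbb E\phi(z)$. Then, with $0/0=0$,*
$$\Phi(p)\le CB\qquad\text{and}\qquad\sum_{i,j}\frac{b_j\,p_{ij}^{3/2}}{w_j\,\mathbb P[z_i\ge j]}\le CB .$$

*Proof.* Put $\pi_{il}=\mathbb P[2^l\le z_i<2^{l+1}]$. Fix $i$ and $0\le k\le l$. Consider the group of blocks $(i,j)$ with $2^l\le j<2^{l+1}$ and $b_j=2^{l-k}$. It has at most $2^k$ members, and they satisfy
$$w_j\le2^{l/2-3k/4},\qquad b_j/w_j\le2\cdot2^{l/2-k/4}.$$
The events that these blocks are used are disjoint, and each implies $2^l\le z_i<2^{l+1}$. So within the group $\sum_jp_{ij}\le\pi_{il}$, and $\sum_j\sqrt{p_{ij}}\le2^{k/2}\sqrt{\pi_{il}}$.

Let $O_j$ be the sum of $p_{ij'}$ over the members $j'\ge j$ of the group. Then $p_{ij}\le O_j\le\mathbb P[z_i\ge j]$, and comparison with an integral gives
$$\sum_j\frac{p_{ij}^{3/2}}{\mathbb P[z_i\ge j]}\le\sum_j\frac{p_{ij}}{\sqrt{O_j}}\le2\sqrt{\pi_{il}} .$$
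The group thus contributes at most $4\cdot2^{-k/4}\sqrt{2^l\pi_{il}}$ to either quantity in the lemma. Summing over $k$ bounds both by $C\sum_{i,l}\sqrt{2^l\pi_{il}}$.

The levels with $2^l\le K/N$ contribute $O(\sqrt{NK})$, by a geometric sum. There are at most $1+\log_2\min\{N,K\}$ other levels with $2^l\le K$. Since $\sum_{i,l}2^l\pi_{il}\le K$, Cauchy–Schwarz bounds their contribution by $O(B)$. ∎

*Proof of Theorem 4.1.* Initialization costs at most $NK\lceil\log(2NK)\rceil$, and forced exploration costs at most $\gamma KT=32NK^2$. It suffices to bound $\mathbb E\sum_{t\le T}\langle\theta,\phi(z^*)-p_t\rangle$, where $z^*$ is optimal.

Let $F_t(p)=\langle tm+\sum_{u\le t}\zeta_u,p\rangle+\sqrt T\Phi(p)$. The point $p_t$ maximizes $F_{t-1}+\langle m,\cdot\rangle$. Its coordinates are positive, because the square root has infinite slope at zero. First-order optimality gives, for all $p\in\mathcal P$,
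$$F_t(p)\le F_{t-1}(p_t)+\langle m+\zeta_t,p_t\rangle+\sum_{i,j}\Big[\zeta_{t,ij}(p_{ij}-p_{t,ij})-A_{ij}\big(\sqrt{p_{ij}}-\sqrt{p_{t,ij}}\big)^2\Big], \tag{6}$$
where $A_{ij}=\sqrt T\,w_j/(2\sqrt{p_{t,ij}})$.

We have $o_{t,ij}\ge\frac12\mathbb P_{\rho_t}[z_i\ge j]\ge\frac12p_{t,ij}$ and $o_{t,ij}\ge32K/T$. Also $b_j/w_j\le\sqrt K$. Hence
$$|\zeta_{t,ij}|\sqrt{p_{t,ij}}\le b_j\sqrt{2/o_{t,ij}}\le\sqrt T\,w_j/4,$$
which means $|\zeta_{t,ij}|\le A_{ij}/2$. With $y=\sqrt{p_{ij}}-\sqrt{p_{t,ij}}$, the bracket in (6) is therefore at most
$$2\zeta_{t,ij}\sqrt{p_{t,ij}}\,y-\tfrac12A_{ij}y^2\le\frac{4\zeta_{t,ij}^2\,p_{t,ij}^{3/2}}{\sqrt T\,w_j}.$$
Maximize (6) over $p$, telescope, and use $\Phi\ge0$:
$$\sum_{t\le T}\langle m+\zeta_t,\phi(z^*)-p_t\rangle\le\sqrt T\max_{\mathcal P}\Phi+\frac4{\sqrt T}\sum_{t,i,j}\frac{\zeta_{t,ij}^2\,p_{t,ij}^{3/2}}{w_j}. \tag{7}$$

Given the past, $m+\zeta_t$ has mean $\theta$. Put $Y=\max_{i,j}(m_{ij}-\theta_{ij})^2/b_j$. By independence of the rewards, the conditional mean of $\zeta_{t,ij}^2$ is at most $b_j(\frac14+Y)/o_{t,ij}$. Hoeffding's inequality gives
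$$\mathbb P[Y>y]\le2NK\exp(-2\lceil\log(2NK)\rceil y),$$
so $\mathbb EY\le1$. Taking expectations in (7) and applying Lemma 4.2 yields the bound $CB\sqrt T$. ∎

## 5 K-BAI: IDENTIFYING A NEAR-OPTIMAL ACTION

We return to arbitrary action sets and turn to the second objective. Here a non-adaptive design suffices.

### 5.1 ALGORITHM

For $\lambda\in\operatorname{conv}(\mathcal A)$, let $X_\lambda$ maximize $\langle g/\sqrt{\lambda+1/s},\,a\rangle$ over $\mathcal A$. The maximizer is almost surely unique, so $\lambda\mapsto\mathbb EX_\lambda$ is continuous. By Brouwer's theorem, this map has a fixed point $\lambda$, which depends only on $\mathcal A$. We make no claim about the cost of computing it.

**Algorithm 3: Fixed-Point Design**

1. Set $n=T/(4K)$ and pull each item $x(e)=\lceil n(\lambda_e+1/s)\rceil$ times.
2. Output an action $\hat a$ with the largest empirical mean reward.

This uses at most $2nK+sK$ pulls, which is within the budget when $T\ge2sK$.

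### 5.2 PROBABILITY OF ERROR

**Theorem 5.1** (Probability of error)**.** *Let $0<\varepsilon\le K$ and $T\ge3600\,sK^2\Lambda^3/\varepsilon^2$. Then Algorithm 3 satisfies*
$$\delta_T\le\exp\Big(-\frac{T\varepsilon^2}{144\,sK^2}\Big).$$
*Hence $O(sK^2\varepsilon^{-2}(\Lambda^3+\log(1/\delta)))$ pulls suffice for confidence $1-\delta$.*

**Comparison with prior work.** Ordered SAR [Chowdhury et al., 2023] accepts or rejects an item on the evidence of other items in its list, so it needs sorted lists. Without sortedness, uniform sampling and a union bound give $O(dK\varepsilon^{-2}\log(|\mathcal A|/\delta))$ pulls. For $N\le K$ lists this is quadratic in $N$, whereas Theorem 5.1 is linear up to logarithms.

#### 5.2.1 Proof

At the fixed point, $\mathbb P[e\in X_\lambda]/(\lambda_e+1/s)\le1$. Applying (2) to each part of the partition in Lemma 3.3 gives
$$\mathbb E\max_a\langle g/\sqrt{\lambda+1/s},\,a\rangle\le W. \tag{8}$$
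So $M(g)=\max_a\langle g/\sqrt x,a-a^*\rangle$ has mean at most $W/\sqrt n$. It is $\sqrt{2sK/n}$-Lipschitz, because $x\ge n/s$.

The output satisfies $\Delta(\hat a)\le\max_a\langle\hat\mu-\mu,a-a^*\rangle$. By (4) and Gaussian concentration, for all $\theta>0$,
$$\mathbb E\exp(\theta\Delta(\hat a))\le\mathbb E\exp\big(\tfrac32\theta M(g)\big)\le\exp\Big(\frac{3\theta W}{2\sqrt n}+\frac{9\theta^2sK}{4n}\Big).$$
Since $W^2\le100sK\Lambda^3$, the assumption on $T$ gives $3W/(2\sqrt n)\le\varepsilon/2$. Markov's inequality with $\theta=n\varepsilon/(9sK)$ completes the proof. ∎

**Remark 5.2.** Inequality (8) applies to every subfamily of $\mathcal A$. Mixing its design equally with the uniform law on a minimal cover shows that the quantity $\bar\gamma$ of Wagenmaker et al. [2021] is at most $2W^2=\tilde O(sK)$. Their algorithm therefore also inherits our leading term, up to powers of $\log T$.

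## 6 LOWER BOUNDS

We now show that breadth is the right parameter, that independence is needed, and that the logarithm in Theorem 4.1 is necessary.

We use the standard change of measure [Lattimore and Szepesvári, 2020, Chapters 14–15]. Suppose instances $0$ and $1$ differ only in that some Bernoulli rewards have mean $\frac12$ in the first and $\frac12+\varepsilon$ in the second, where $\varepsilon\le\frac14$. Let $n$ count the observations of these rewards. The divergence between the two histories is at most $4\varepsilon^2\mathbb E_0n$. By Pinsker's inequality, every statistic $Z\in[0,b]$ satisfies
$$\mathbb E_1Z\le\mathbb E_0Z+b\,\varepsilon\sqrt{2\,\mathbb E_0n}. \tag{9}$$

**Lemma 6.1.** *Let $2\le k\le T$. Suppose there are $k$ disjoint groups of $m$ items, each contained in an action, and no action contains more than $m$ grouped items.*

*(i) Then $R_T^*\ge c\sqrt{kmT}$.*

*(ii) If in addition no action meets two groups, then $R_T^*\ge ckm$. In this case, allowing dependent rewards forces regret at least $cm\sqrt{kT}$.*

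*Proof.* Items outside the groups have reward zero throughout.

(i) Give all grouped items mean $\frac12$. Some group then receives $n$ observations with $\mathbb E_0n\le mT/k$. Raise its means by $\varepsilon=\sqrt{k/(32mT)}$. By (9), $\mathbb E_1n\le\frac34mT$. The regret is at least $\varepsilon(mT-\mathbb E_1n)\ge\varepsilon mT/4$.

(ii) Give a uniformly random group reward one and all others reward zero. With probability at least $\frac12$, the agent misses that group for $\lfloor k/2\rfloor$ rounds. This proves the first claim.

For the second, let all items of a group share one Bernoulli draw per round. Repeat the proof of (i) with $\varepsilon=\sqrt{k/(32T)}$ and with $n$ counting the rounds that meet the group. Then $\mathbb E_1n\le\frac34T$, and every other round costs at least $m\varepsilon$. ∎

For $\mathcal Z$ with $2\le N\le T$, take the groups to be the whole lists. This gives regret $\Omega(\sqrt{NKT})$ on correctly sorted instances. Alternatively, take the positions beyond $K/2$ in each list. This gives regret $\Omega(NK)$ for untrusted rankings, and $\Omega(K\sqrt{NT})$ if rewards may also be dependent. So Theorems 3.1 and 4.1 fail without independence.

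To state the characterization, let a *rule* be any family $\mathcal R$ of subsets of a possibly infinite set of item types. A *catalog* stocks finitely many items, each of one type, with arbitrary independent rewards in $[0,1]$. A member of $\mathcal R$ selects all stocked items whose type it contains. The actions are the selections with at most $K$ items. Let $R_T^*(\mathcal R,K)$ be the supremum of the minimax regret over catalogs that have a nonempty action.

**Theorem 6.2** (Characterization)**.** *Let $\mathcal R$ have breadth $s\ge2$, and let $T\ge2$. If $s\le T$, then*
$$c\big(\sqrt{sKT}+sK\big)\le R_T^*(\mathcal R,K)\le C\log^2(2sK)\big(\sqrt{sKT}+sK\big).$$
*If $s>T$, and in particular if $s=\infty$, then $cKT\le R_T^*(\mathcal R,K)\le KT$.*

*Proof.* Actions with private items come from members of $\mathcal R$ with private types. So every catalog yields an action set of breadth at most $s$, and Theorem 3.1 applies. The bound $KT$ is trivial.

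For the lower bounds, choose $k=\min\{s,T\}$ members of $\mathcal R$ with private types. Stock $K$ items of each of these $k$ types and nothing else. Lemma 6.1 applies with $m=K$. ∎

The groups in Lemma 6.1(ii) also show that Theorem 5.1 is nearly optimal. If means are constant within groups, an $\varepsilon$-optimal action identifies an $(\varepsilon/m)$-optimal arm of a $k$-armed bandit. When $\varepsilon/m$ and $\delta$ are below universal constants, this needs $\Omega(km^2\varepsilon^{-2}\log(1/\delta))$ expected pulls in the worst case [Mannor and Tsitsiklis, 2004, Theorem 1]. This applies to $\mathcal Z$ with $k=N\ge2$ and $m=\lceil K/2\rceil$, and to worst-case catalogs with $k=s\ge2$ and $m=K$.

Finally, an untrusted list can hide good items at any depth. Searching all scales of depth has a cost.

**Theorem 6.3** (The logarithm is necessary)**.** *For $N\ge2$ and $T\ge N$,*
$$R_T^*(\mathcal Z)\ge c\sqrt{NKT\log(2\min\{N,K\})}.$$
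*By Theorem 4.1, this is the exact order of $R_T^*(\mathcal Z)$ when $T\ge NK(K+\log N)^2$.*

*Proof.* If $\min\{N,K\}<256$, Lemma 6.1(i) suffices. Otherwise, let $\mathcal D$ be the set of powers of two between $\max\{2,32K/N\}$ and $K/4$, and let $\ell=|\mathcal D|$. Then
$$\ell\ge\lfloor\log_2\min\{N,K\}\rfloor-7\ge c\log(2\min\{N,K\}).$$
Set $\varepsilon=\frac1{16}\sqrt{\ell N/(KT)}\le\frac14$.

For each list $i$ and each $D\in\mathcal D$, draw an independent Bernoulli variable $X_{iD}$ with mean
$$f_D=\frac K{4\ell ND}\le\frac1{128}.$$
If $X_{iD}=1$, call positions $D/2+1,\dots,D$ of list $i$ *good*. Rewards are Bernoulli, with mean $\frac12+\varepsilon$ for good items and $\frac12$ otherwise. An allocation thus earns $K/2$ plus $\varepsilon$ times its number of good items.

*The best allocation.* Let $Y=\sum_{i,D}DX_{iD}$. There are $Y/2$ good items, and if $Y\le K$, some allocation contains them all. We have $\mathbb EY=K/4$, and $\mathbb EY^2\le K^2/8$ because $D\le K/4$. Hence
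$$\mathbb E[Y\mathbb 1\{Y\le K\}]\ge\mathbb EY-\mathbb EY^2/K\ge K/8 .$$
The best allocation therefore contains at least $K/16$ good items in expectation.

*The agent.* Let $n_{iD}\le TD/2$ count the observations of positions $D/2+1,\dots,D$ of list $i$, so that $\sum_{i,D}n_{iD}\le KT$. Write $\mathbb E_0$ and $\mathbb E_1$ for expectations given $X_{iD}=0$ and $X_{iD}=1$. Then $\mathbb E_0n_{iD}\le2\mathbb En_{iD}$. Apply (9) given the other indicators, and average using Jensen's inequality:
$$\mathbb E_1n_{iD}\le2\mathbb En_{iD}+TD\varepsilon\sqrt{\mathbb En_{iD}} .$$
By Cauchy–Schwarz, the expected number of good items played is
$$\sum_{i,D}f_D\,\mathbb E_1n_{iD}\le\frac{KT}{64}+\frac{KT\varepsilon}{4\ell N}\sqrt{\ell NKT}=\frac{KT}{32}.$$
The regret, averaged over instances, is at least $\varepsilon KT(\frac1{16}-\frac1{32})=\sqrt{\ell NKT}/512$. ∎

## 7 CONCLUSIONS AND FUTURE WORK

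With independent bounded rewards, the regret of a combinatorial semi-bandit is controlled by the VC dimension of its union closure, and this is tight up to logarithms on worst-case catalogs. An aggregator can therefore compete with the best combination of prefixes at nearly the $N$-armed bandit rate without trusting its experts.

Two questions remain open. (i) Is $\sqrt{sKT\log(2\min\{s,K\})}$ the exact worst-case rate for breadth $s$ at long horizons, in particular for overlapping lists? (ii) Does a similar bound hold when rankings and rewards depend on a user context, with breadth measured on the class of aggregation policies?
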